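# Bayesian mixtures for populations of large networks: a minimax rate and a prior that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of centered Erdős–Rényi (CER) kernels are known to be consistent when the number $N$ of nodes is fixed. In applications, however, the number $n$ of networks is often far smaller than the number of node pairs. We study this regime for kernels whose flip probabilities are bounded away from $1/2$. For mixtures of $k\ge2$ CER kernels, the minimax squared Hellinger risk is of order $k\log N\log n/n$, provided that $M=\binom N2$ is large and $(k\log M)^2\le n\le e^{\sqrt M}$. The usual Dirichlet process mixture needs exponentially more data. With any fixed base measure and a concentration parameter $o(n)$, it is inconsistent at some two-component populations unless $n$ is at least of order $N^2/\log N$. We then construct an explicit hierarchy of Dirichlet processes whose ordinary posterior attains the minimax rate without knowledge of $k$. This prior depends on $n$, and a version that does not loses only logarithmic factors. The upper bounds follow from an oracle inequality that holds for every true distribution and assumes nothing about prior mass. It applies whenever a single kernel can be learned from a small sample, which includes all kernels based on edge-monotone graph distances.

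## 1. Introduction

Samples of networks on a common set of nodes are typically small compared with the dimension of one observation. The brain imaging data analyzed by Barile, Lunagómez and Nipoti (2024), for instance, consist of $n=266$ networks with up to $19{,}900$ node pairs each. Models for such data include mixtures of latent space models (Durante et al., 2017), distributions centered at a representative network (Lunagómez et al., 2021; Barile et al., 2026), and finite mixtures of noisy representatives (Young et al., 2022; Mantziou et al., 2024).

Barile et al. (2024) model a heterogeneous population by a location-scale Dirichlet process (DP) mixture of CER kernels. They prove consistency for fixed $N$, and ask what happens for other graph distances and how the kernel affects the rate of convergence. Since the graph space is finite, the main issue in these questions is the dependence on $N$. How many networks are needed to learn a population, and can a posterior distribution manage with that many?

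The standard theory of posterior contraction (Ghosal et al., 2000; Ghosal and van der Vaart, 2017) is silent when $n\ll N^2$. It requires prior mass $e^{-n\varepsilon^2}$ near the truth. At a given noise level there are $2^M$ well separated CER distributions, so every prior gives mass at most $2^{-M}$ to a neighborhood of one of them. Refined results for DP mixtures fitted to finite mixtures, such as those of Ohn and Lin (2023) and Ascolani (2026), concern a fixed dimension. In growing dimension, Chandra et al. (2023) show that the posterior partition of a Gaussian mixture can degenerate.

More is known outside the Bayesian framework. Ashtiani et al. (2018, 2020) show that a class which can be learned from, or compressed to, a few observations has learnable mixtures. Their estimators enumerate subsets of the sample. Combined with majority voting, their method gives a sample size logarithmic in $N$ for CER mixtures, and we do not claim that fact as new. It determines neither the exact rate nor the behavior of a posterior. Baraud and Birgé (2020) obtain Hellinger oracle inequalities for a modified Bayes rule, with bounds that still involve prior mass.

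### 1.1 Our contribution

We consider kernels whose noise level is bounded away from pure noise, and establish the following.

i) We introduce the *recursive DP mixture* and prove a finite-sample oracle inequality for its posterior, valid for every true distribution. The kernel enters only through two numbers, which describe how well one component can be learned (Theorem 3.1).

ii) For the Hamming distance and all other edge-monotone distances, this gives the rate $k\log N\log n/n$, adaptively in $k$. A version of the prior that does not depend on $n$ gives $k\log^2N\log^2n/n$ (Corollary 3.1).

iii) For CER kernels, the first of these rates is minimax up to a constant in the range given in the abstract. Both logarithms are necessary (Theorem 3.2).

iv) A DP mixture of CER kernels with a fixed base measure and concentration $o(n)$ needs order $N^2/\log N$ networks to learn some two-component populations. The same holds for the empirical Bayes base measure of Barile et al. (2024) (Theorem 3.3).

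Section 2 defines the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows the references.

## 2. Modeling strategy

### 2.1 Preliminaries

Let $N\ge3$ and $M=\binom N2$. We identify the space of labeled simple graphs with $\mathscr G=\{0,1\}^M$ and write $d_H$ for the Hamming distance. The data $G^{(1:n)}=(G_1,\dots,G_n)$, with $n\ge3$, are independent with probability mass function (pmf) $p_*$. We write $p^m$ for the $m$-fold product of a pmf $p$, and
$$h^2(p,q)=\sum_{G}\big(\sqrt{p(G)}-\sqrt{q(G)}\big)^2 .$$
The function $h^2$ is jointly convex, and $h^2(p,q)\le\|p-q\|_1\le2h(p,q)$.

A *kernel family* is a measurable family $\{\psi_\theta:\theta\in\Theta\}$ of strictly positive pmfs on $\mathscr G$, indexed by a standard Borel space. For a probability measure $P$ on $\Theta$, put $f_P=\int\psi_\theta\,dP(\theta)$. The set of mixtures of at most $k$ kernels is denoted by $\mathcal F_k$.

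A distance $d$ on $\mathscr G$ defines kernels with mode $C$ and concentration $\gamma$:
$$\psi_{C,\gamma}(G)=\frac{e^{-\gamma d(G,C)}}{Z(C,\gamma)},\qquad (C,\gamma)\in\Theta=\mathscr G\times[\gamma_0,\infty),\tag{1}$$
where $\gamma_0>0$ is fixed. For $d=d_H$ this is the distribution $\mathrm{CER}(C,\alpha)$, which flips each node pair of $C$ independently with probability $\alpha=1/(1+e^\gamma)$. The restriction in (1) then reads $\alpha\le\alpha_0$, where $\alpha_0=1/(1+e^{\gamma_0})<1/2$.

We call $d$ *edge-monotone* if
$$1\le d(G',C)-d(G,C)\le M$$
whenever $G'$ is obtained from $G$ by flipping one pair on which $G$ agrees with $C$. Weighted Hamming distances with weights in $[1,M]$ are edge-monotone. So is $2d_H+d'$ for every pseudometric $d'\le d_H$.

One such $d'$ is the normalized diffusion distance $\|e^{-s\mathcal L_G}-e^{-s\mathcal L_C}\|_F/(2s)$, where $\mathcal L_G$ is the graph Laplacian and $s>0$. Indeed, one flip changes the Laplacian by $2$ in Frobenius norm, and $A\mapsto e^{-sA}$ is $s$-Lipschitz on positive semidefinite matrices by Duhamel's formula.

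### 2.2 Learning a single kernel

A *learning rule* is a Markov kernel $\Lambda(\cdot\mid x)$ from $\mathscr G^L$ to $\Theta$. It turns $L$ graphs into a random parameter. For $\theta\in\Theta$, define
$$U_n(\theta)=\{\theta':\psi_{\theta'}\ge e^{-1/n}\psi_\theta\text{ on }\mathscr G\},\qquad E_n(\theta)=\{x\in\mathscr G^L:\Lambda(U_n(\theta)\mid x)\ge n^{-L}\}.$$
Thus $E_n(\theta)$ consists of the samples from which the rule has at least a small chance of reproducing $\psi_\theta$ accurately.

**Definition 2.1 (Learnable kernels).** Let $L\ge1$ be an integer and $b\in(0,1]$. A kernel family is *$(L,b)$-learnable* by $\Lambda$ if
$$\psi_\theta^L\big(E_n(\theta)\big)\ge1-e^{-bL}\qquad\text{for all }\theta\in\Theta\text{ and }n\ge3 .$$

This is a randomized variant of the compression schemes of Ashtiani et al. (2020). It is a condition on one kernel at a time.

**Proposition 2.1.** *Let $d$ be edge-monotone and $\delta=1/2-\alpha_0$. Let $\Lambda$ take the edgewise majority of the $L$ graphs as the mode, with a fixed rule for ties, and draw $\gamma-\gamma_0$ from the standard exponential distribution. Then the family (1) is $(L,b)$-learnable by $\Lambda$, with*
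$$L=\lceil\delta^{-2}\log M\rceil+4,\qquad b=\delta^2 .$$

### 2.3 A recursive Dirichlet process mixture

Given a probability measure $P$ on $\Theta$, define the base measure
$$H_P=\frac12P+\frac12\sum_{x\in\mathscr G^L}f_P^L(x)\,\Lambda(\cdot\mid x).\tag{2}$$
A draw from $H_P$ is either copied from $P$, or learned from $L$ imaginary networks sampled from $f_P$.

**Definition 2.2 (Recursive DP mixture).** Fix any probability measure $Q_0$ on $\Theta$. Let $(Q_i)_{i\ge0}$ be the Markov chain with
$$Q_{i+1}\mid Q_i\sim\mathrm{DP}(1,H_{Q_i}).$$
Let $T$ be independent of the chain, with $\mathbb P(T=i)=2^{-i-1}$ for $i\ge0$, and put $Q=Q_T$. The recursive DP mixture is the random pmf
$$f=(1-\omega)f_{P'}+\omega f_Q,\qquad P'\mid Q\sim\mathrm{DP}(c,H_Q).$$
The *plain* version has $(c,\omega)=(1,0)$. The *calibrated* version has $(c,\omega)=(n^{-L},1/n)$. The law of $f$ is denoted by $\Pi$.

**Remark 1.** The plain version is a DP mixture with a hyperprior on its base measure. It has the usual prior on partitions and does not depend on $n$. Neither version uses the data or $k$. For the Hamming distance, the majority graph is a sample Fréchet mean. Barile et al. (2024) center their base measure at the Fréchet mean of the data, whereas (2) uses Fréchet means of imaginary data.

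The ingredients have precedents. Hierarchies of DPs are due to Teh et al. (2006), and priors built from imaginary training samples appear in Pérez and Berger (2002) and Cano et al. (2008). Ohn and Lin (2023) use a concentration parameter that vanishes with $n$.

## 3. Posterior contraction for large networks

### 3.1 An oracle inequality

We measure the error of the whole posterior by
$$\mathcal R_n(p_*)=\mathbb E_{p_*}\int h^2(f,p_*)\,\Pi(df\mid G^{(1:n)}).$$
By convexity, $\mathcal R_n(p_*)$ also bounds the risk of the posterior mean.

**Theorem 3.1.** *Suppose that the kernel family is $(L,b)$-learnable by $\Lambda$, and let $\Pi$ be the corresponding recursive DP mixture. Put $\lambda=\log n$ for the calibrated version and $\lambda=L\log^2n$ for the plain version. There is a universal constant $\kappa$ such that, for every $n\ge3$ and every pmf $p_*$ on $\mathscr G$,*
$$\mathcal R_n(p_*)\le\frac{\kappa\lambda}{b^2}\,\inf_{k\ge1}\Big\{\inf_{f_*\in\mathcal F_k}h^2(p_*,f_*)+\frac{kL}{n}\Big\}.$$

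The theorem requires no separation between components and no lower bound on their weights. Misspecification is measured in Hellinger distance. A fraction $\eta$ of arbitrary outlying networks therefore adds only a term of order $\eta\lambda/b^2$.

**Corollary 3.1.** *Let $d$ be edge-monotone and use the rule of Proposition 2.1. There is a constant $\kappa'$, depending only on $\gamma_0$, such that for all $k\ge1$ and $N,n\ge3$,*
$$\sup_{p_*\in\mathcal F_k}\mathcal R_n(p_*)\le\begin{cases}\kappa'\,k\log N\log n/n&\text{for the calibrated version},\\ \kappa'\,k\log^2N\log^2n/n&\text{for the plain version}.\end{cases}$$

The corollary is immediate from Theorem 3.1 and Proposition 2.1. Infinite mixtures are covered too. If $p_*=\sum_jw_j\psi_{\theta_j}$ with $\sum_{j>k}w_j\le k^{-\beta}$ for all $k$ and some $\beta>0$, optimizing over $k$ gives the rate $(\log N/n)^{\beta/(\beta+1)}\log n$ for the calibrated version.

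The proof never estimates the prior mass of the truth in absolute terms. Suppose that $p_*\in\mathcal F_k$, and let $W$ be the prior probability that $k$ groups of $L$ imaginary networks from $f_Q$ have the true modes as their majorities. This number may be exponentially small in $M$. One step of the recursion turns such imaginary networks into atoms, so the denominator of Bayes' formula is at least $Wn^{-O(kL)}$ times the true likelihood.

The observed sample typically contains groups with these same majorities. Every competing explanation of the data must generate them too, so the numerator also carries a factor $Wn^{O(kL)}$. The two copies of $W$ cancel. The geometric depth $T$ permits this comparison, because one more step of the chain increases probabilities by at most a factor of two. This property is analogous to the dominance of a universal semimeasure over its computable images (Zvonkin and Levin, 1970).

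### 3.2 The minimax rate

**Theorem 3.2.** *Let $d=d_H$ in (1). There are constants $\kappa''>0$ and $M_0$, depending only on $\gamma_0$, such that if $M\ge M_0$, $k\ge2$ and $k\log M\le n\le e^{\sqrt M}$, then*
$$\inf_{\hat f}\sup_{p_*\in\mathcal F_k}\mathbb E_{p_*}h^2(\hat f,p_*)\ge\kappa''\,\frac{k\log M}{n}\,\log\frac{en}{k\log M},$$
*where the infimum is over all estimators.*

If also $n\ge(k\log M)^2$, the last logarithm is at least $\frac12\log n$. In this range the minimax risk is therefore of order $k\log N\log n/n$, and the calibrated posterior attains it.

### 3.3 Dirichlet process mixtures with a fixed base measure

We now take $f=f_P$ with CER kernels and $P\sim\mathrm{DP}(c,P_0)$, where $P_0$ is a probability measure on $\mathscr G\times(0,1/2)$. The truth is
$$p_*=\tfrac12\mathrm{CER}(C_1,\alpha_*)+\tfrac12\mathrm{CER}(C_2,\alpha_*),\qquad D=d_H(C_1,C_2)\ge2 .\tag{3}$$
The value $\alpha_*\in(0,1/2)$ is fixed, while $N,C_1,C_2,c$ and $P_0$ may vary with $n$.

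**Theorem 3.3.** *There are constants $a_0,\varepsilon_0>0$, depending only on $\alpha_*$, with the following property. Suppose that $n\to\infty$, $c=o(n)$ and $n(D+\log M)\le a_0M$. Then the posterior probability of $\{h(f,p_*)\le\varepsilon_0\}$ tends to zero in probability in each of these cases.*

*(a) Under $P_0$, $C\mid\alpha\sim\mathrm{CER}(G_0,\alpha)$. The graph $G_0$ and the law of $\alpha$ are arbitrary and may depend on the data.*

*(b) $P_0$ is arbitrary but does not depend on the data, and $C_1$ lies outside an exceptional set. This set is determined by $P_0$ and $\alpha_*$, and contains at most a fraction $e^{-M/4}$ of all graphs.*

Case (a) contains the base measure of Barile et al. (2024). Case (b) includes base measures supported on $\alpha\le\alpha_0$, so the restriction in (1) does not explain the improvement in Corollary 3.1.

The failure occurs even in easy problems. Take $D$ to be a large multiple of $\log M$. With probability tending to one, every observation is then closer to its own mode than to the other one. The DP mixture is nevertheless inconsistent up to $n$ of order $N^2/\log N$. For $\alpha_*\le\alpha_0$, the calibrated recursive mixture is consistent as soon as $\log N\log n=o(n)$.

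## 4. Discussion

Independent atoms are very unlikely to fall close together in a space of $2^M$ graphs. A DP mixture with a fixed base measure therefore pays for a whole new network whenever it opens a cluster, even if the new mode differs from an existing one in two edges. The recursive prior lets new modes be learned from existing ones, which reduces the required sample size from nearly quadratic to polylogarithmic in $N$.

Three limits should be noted. First, the results are statistical: we give no efficient sampler for the recursive mixture. Second, they concern the population distribution, and we make no claim about recovering the mixing measure or the partition. Third, we verify learnability with $L=O(\log N)$ only for edge-monotone distances and fixed $\gamma_0$. This covers a diffusion distance combined with a Hamming term, but not the diffusion distance alone. For that kernel, Theorem 3.1 reduces the search for an upper bound to a question about a single component.

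## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.

Ashtiani, H., Ben-David, S. and Mehrabian, A. (2018). Sample-efficient learning of mixtures. *Proc. AAAI*. arXiv:1706.01596.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.* 48.

Barile, F., Capozio, S. and Nipoti, B. (2026). Efficient Bayesian inference for multiple network data. arXiv:2610.01532.

Barile, F., Lunagómez, S. and Nipoti, B. (2024). Bayesian nonparametric modeling of heterogeneous populations of networks. arXiv:2410.10354.

Cano, J. A., Salmerón, D. and Robert, C. P. (2008). Integral equation solutions as prior distributions for Bayesian model selection. *TEST* 17.

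Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *J. Mach. Learn. Res.* 24.

Durante, D., Dunson, D. B. and Vogelstein, J. T. (2017). Nonparametric Bayes modeling of populations of networks. *J. Amer. Statist. Assoc.* 112.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Lunagómez, S., Olhede, S. C. and Wolfe, P. J. (2021). Modeling network populations via graph distances. *J. Amer. Statist. Assoc.* 116.

Mantziou, A., Lunagómez, S. and Mitra, R. (2024). Bayesian model-based clustering for populations of network data. *Ann. Appl. Stat.* 18.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli* 29.

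Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.* 101.

Young, J.-G., Kirkley, A. and Newman, M. E. J. (2022). Clustering of heterogeneous populations of networks. *Phys. Rev. E* 105.

Zvonkin, A. K. and Levin, L. A. (1970). The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Math. Surveys* 25.

---

# Supplementary Material

Section S1 proves Proposition 2.1. Sections S2, S3 and S4 prove Theorems 3.1, 3.2 and 3.3, and can be read independently.

## S1. Proof of Proposition 2.1

Fix $\theta=(C,\gamma)$ and a node pair. Match each graph that agrees with $C$ on this pair with the graph obtained by flipping the pair. By edge-monotonicity, the second graph is at most $e^{-\gamma_0}$ times as likely as the first. A draw from $\psi_\theta$ therefore disagrees with $C$ on the pair with probability at most $\alpha_0$.

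By Hoeffding's inequality and a union bound, the majority of $L$ draws differs from $C$ with probability at most $Me^{-2\delta^2L}\le e^{-\delta^2L}$. It remains to show that $\{\gamma':(C,\gamma')\in U_n(\theta)\}$ has mass at least $n^{-L}$ under the shifted exponential law. Put $\Gamma=\gamma_0+\log(Mn)$.

Suppose that $\gamma\le\Gamma+1$. Since $d\le M^2$, we have $|\partial_\gamma\log\psi_{C,\gamma}(G)|\le M^2$. The set therefore contains $[\gamma,\gamma+1/(M^2n)]$, whose mass is at least $e^{-2}M^{-3}n^{-2}$.

Suppose that $\gamma>\Gamma+1$, and let $\gamma'\in[\Gamma,\Gamma+1]$. Since $d\ge d_H$, we have $Z(C,\gamma')\le(1+e^{-\gamma'})^M\le e^{1/n}$. Also $Z(C,\gamma)\ge1$ and $\gamma'<\gamma$, so $\psi_{C,\gamma'}\ge e^{-1/n}\psi_{C,\gamma}$. The interval $[\Gamma,\Gamma+1]$ has mass at least $1/(eMn)$.

Finally, $L\ge3\log M+4$ and $n\ge3$ give $n^{-L}\le e^{-2}M^{-3}n^{-2}$. ∎

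## S2. Proof of Theorem 3.1

We fix $n$ and write $U(\theta)$ and $E(\theta)$ for $U_n(\theta)$ and $E_n(\theta)$.

We use the representation $P'=\sum_{a\ge1}p_a\delta_{\theta'_a}$ of Sethuraman (1994). Given $Q$, the atoms $\theta'_a$ are independent with law $H_Q$. The weights are $p_a=V_a\prod_{i<a}(1-V_i)$, where the $V_a$ are independent $\mathrm{Beta}(1,c)$ variables. The sequence $\mathbf p=(p_a)$ is independent of $Q$ and the atoms.

### S2.1 Recovering components from a sample

Consider a pmf $w_0\psi_0+\sum_{j=1}^kw_j\psi_{\theta_j}$, where $\psi_0$ is an arbitrary pmf. Draw $m$ observations from it, together with their labels in $\{0,\dots,k\}$. For each $j\ge1$, divide the observations with label $j$ into consecutive $L$-tuples, discarding any remainder. We say that $j$ is *missed* if none of these tuples belongs to $E(\theta_j)$.

**Lemma S1.** *For $u>0$, the missed components have total weight at least $u$ with probability at most $\exp(2kL-bmu/2)$.*

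*Proof.* Fix $J\subseteq\{1,\dots,k\}$ of total weight at least $u$, and let $m_j$ be the number of observations with label $j$. Given the labels, all members of $J$ are missed with probability at most
$$\prod_{j\in J}e^{-bL\lfloor m_j/L\rfloor}\le e^{kL}\exp\Big(-b\sum_{j\in J}m_j\Big).$$
The sum is binomial and $1-e^{-b}\ge b/2$, so the last factor has mean at most $e^{-bmu/2}$. There are at most $2^k\le e^{kL}$ sets $J$. ∎

### S2.2 Tests

We use the tests of Le Cam and Birgé (see Ghosal and van der Vaart, 2017, Appendix D). There is a universal $\kappa_0>0$ such that, for any pmfs $p,q$ and any $m$, some test $\phi:\mathscr G^m\to[0,1]$ satisfies
$$p^m(\phi)\le e^{-\kappa_0mh^2(p,q)},\qquad f^m(1-\phi)\le e^{-\kappa_0mh^2(p,q)}\quad\text{whenever }h(f,q)\le h(p,q)/4.\tag{S1}$$

Let $\mathcal S_K$ be the set of pmfs $f$ such that $f\ge\sum_{a=1}^Kw_a\psi_{\theta_a}$ for some kernels and some nonnegative weights with $\sum_aw_a\ge1-2/n$. The next lemma adapts the candidate enumeration of Ashtiani et al. (2020).

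**Lemma S2.** *There are universal constants $\kappa_1,\kappa_2>0$ with the following property. Let $f_\circ$ be a pmf, $n/2\le m\le n$, $K\ge1$ and $bn\varepsilon^2\ge\kappa_1KL\log n$. Then some test $\phi$ on $\mathscr G^m$ satisfies*
$$f_\circ^m(\phi)\le e^{-\kappa_2bn\varepsilon^2},\qquad f^m(1-\phi)\le e^{-\kappa_2bn\varepsilon^2}\quad\text{for all }f\in\mathcal S_K\text{ with }h(f,f_\circ)\ge\varepsilon .$$

*Proof.* If $\varepsilon^2>2$, take $\phi=0$. Otherwise, for large $\kappa_1$, the hypothesis ensures that $n$ is large and $K\le n$. Split the sample into two parts, each of size at least $n/5$.

*Candidates.* If $\theta'\in U(\theta)$, then $h^2(\psi_\theta,\psi_{\theta'})\le2-2e^{-1/(2n)}\le1/n$. Kernels at distance greater than $2/\sqrt n$ therefore have disjoint sets $U(\theta)$. Fix $x\in\mathscr G^L$. If $x\in E(\theta)$, then $U(\theta)$ has $\Lambda(\cdot\mid x)$-mass at least $n^{-L}$. Hence a maximal subset of $\{\psi_\theta:x\in E(\theta)\}$ with mutual distances greater than $2/\sqrt n$ has at most $n^L$ members. It covers this set at radius $2/\sqrt n$.

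Let $\mathcal D$ be the union of these covers over all ordered $L$-tuples from the first part of the sample, so that $|\mathcal D|\le n^{2L}$. Let $\mathcal H$ be the set of mixtures of at most $K$ members of $\mathcal D$ whose weights are multiples of $n^{-2}$. Then $|\mathcal H|\le\{n^{2L}(n^2+1)\}^K\le n^{5KL}$.

*The test.* For each $q\in\mathcal H$ with $h(q,f_\circ)\ge\varepsilon/2$, apply the test (S1) of $f_\circ$ against $q$ to the second part of the sample. Let $\phi$ be the maximum of these tests, or zero if there are none. Conditioning on the first part gives
$$f_\circ^m(\phi)\le n^{5KL}e^{-\kappa_0n\varepsilon^2/20}.$$

*Power.* Let the data come from $f\in\mathcal S_K$ with $h(f,f_\circ)\ge\varepsilon$, and put $u=\varepsilon^2/1000$. By Lemma S1, the components missed in the first part have total weight less than $u$, except with probability $\exp(2KL-bn\varepsilon^2/10^4)$. When this holds, modify $f$ in three steps.

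1. Delete the missed components and the remainder, and renormalize. This changes $f$ by at most $2u+4/n$ in $\ell_1$.
2. Replace each remaining kernel by a nearest member of $\mathcal D$. By convexity, the change is at most $2/\sqrt n$ in $h$.
3. Round the weights to multiples of $n^{-2}$ that sum to one. The change is at most $K/n^2\le1/n$ in $\ell_1$.

The result is some $q\in\mathcal H$ with $h(f,q)\le\sqrt{2u}+5/\sqrt n$, which is at most $\varepsilon/8$ for large $\kappa_1$. Then $h(q,f_\circ)\ge\varepsilon/2$ and (S1) applies to $f$. Consequently
$$f^m(1-\phi)\le\exp(2KL-bn\varepsilon^2/10^4)+e^{-\kappa_0n\varepsilon^2/20}.$$
Both error bounds have the required form when $\kappa_1$ is large and $\kappa_2$ is small. ∎

### S2.3 Comparing numerator and denominator

For $\mathcal A\subseteq\mathscr G^r$, define $W(\mathcal A)=\mathbb E\,f_Q^r(\mathcal A)$.

**Lemma S3.** *For $1\le r\le n$ and $\mathcal A\subseteq\mathscr G^r$, the random pmf $f\sim\Pi$ satisfies*
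$$\mathbb E\big[f^r(\mathcal A)\mid\mathbf p\big]\le n^{3r}\,W(\mathcal A).$$

*Proof.* For a partition $\rho$ of $\{1,\dots,r\}$, define a law $R_{Q,\rho}$ on $\mathscr G^r$ as follows. Each block receives an independent parameter from $H_Q$, and its members are drawn independently from the corresponding kernel.

A sample of size $r$ from a $\mathrm{DP}(1,H_Q)$ mixture has law $\sum_\rho e(\rho)R_{Q,\rho}$, where $e(\rho)=\prod_{B\in\rho}(|B|-1)!/r!\ge1/r!$. Since $\mathbb P(T+1=i)\le2\,\mathbb P(T=i)$ for all $i$, the law of $Q_{T+1}$ is at most twice the law of $Q$. Therefore, for every $\rho$,
$$\mathbb E\,R_{Q,\rho}(\mathcal A)\le r!\;\mathbb E\,f_{Q_{T+1}}^r(\mathcal A)\le2\,r!\,W(\mathcal A).\tag{S2}$$

Now draw $r$ graphs from $f$. Record which of them come from the term $\omega f_Q$, and how the others are partitioned by their stick-breaking indices. Given $\mathbf p$, this record is independent of $Q$.

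By (2), $f_Q\le2f_{H_Q}$. Given $\mathbf p$, $Q$ and the record, the law of the graphs is thus at most $2^rR_{Q,\rho}$, where $\rho$ treats the draws from $f_Q$ as singletons. Averaging over $Q$ and using (S2) gives the bound $2^{r+1}r!\,W(\mathcal A)\le n^{3r}W(\mathcal A)$. ∎

The next two lemmas share a setting. Let $n\ge44$, let $f_\circ=\sum_{j=1}^{k}w_j\psi_{\theta_j}$ be a pmf, and let $y_1,\dots,y_s$ be arbitrary graphs, with $s\ge0$. Suppose that
$$r:=s+kL\le t\le n/2,$$
and put
$$\mathcal A=\{(y_1,\dots,y_s)\}\times E(\theta_1)\times\dots\times E(\theta_k),\qquad\mathcal X=\mathcal A\times\mathscr G^{n-r}.$$
The sets $E(\theta_j)$ are nonempty and the kernels are positive, so $W(\mathcal A)>0$.

**Lemma S4.** *For every $x\in\mathcal X$,*
$$\int\prod_{i=1}^nf(x_i)\,\Pi(df)\ge n^{-6t}\,W(\mathcal A)\prod_{i>s}f_\circ(x_i).$$

*Proof.* We first show that, if $l\le n$ and $u_1,\dots,u_l\ge0$ have sum at most one, then
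$$\mathbb P\big(p_a\ge(1-1/n)u_a\text{ for all }a\le l\big)\ge(c/n^2)^l.\tag{S3}$$
Since $c\le1$, the conditional density of $p_a$ given the earlier weights is at least $c$ on $(0,1-\sum_{i<a}p_i)$. Require each $p_a$ to lie in the interval of length $n^{-2}$ with left endpoint $(1-1/n)u_a$. The right endpoints sum to at most one, so each interval lies in the available range. This proves (S3).

Next, (2) and the definition of $E(\theta_j)$ give
$$H_Q\big(U(\theta_j)\big)\ge\tfrac12n^{-L}f_Q^L\big(E(\theta_j)\big).\tag{S4}$$
Note also that $f_Q^r(\mathcal A)=\prod_{i\le s}f_Q(y_i)\prod_{j\le k}f_Q^L(E(\theta_j))$. We now bound
$$I(Q)=\mathbb E\Big[\prod_{i\le s}f(y_i)\prod_{i>s}\frac{f(x_i)}{f_\circ(x_i)}\;\Big|\;Q\Big]$$
from below, using $(1-1/n)^n\ge1/4$.

*Calibrated version.* Restrict to the event that $\theta'_j\in U(\theta_j)$ and $p_j\ge(1-1/n)w_j$ for all $j\le k$. On this event $f\ge(1-1/n)^2e^{-1/n}f_\circ$. In addition, $f\ge f_Q/n$ always. By (S3) and (S4),
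$$I(Q)\ge\frac1{16e}\,n^{-s}\,n^{-(L+2)k}\,\big(\tfrac12n^{-L}\big)^kf_Q^r(\mathcal A)\ge n^{-6t}f_Q^r(\mathcal A).$$

*Plain version.* Apply (S3) with $l=k+s$, taking $u_j=(1-s/n)w_j$ for $j\le k$ and $u_{k+i}=1/n$ for $i\le s$. Again require $\theta'_j\in U(\theta_j)$ for $j\le k$. On this event,
$$f\ge(1-1/n)(1-s/n)e^{-1/n}f_\circ,\qquad f(y_i)\ge\psi_{\theta'_{k+i}}(y_i)/(2n).$$
Given $Q$, the variables $\psi_{\theta'_{k+i}}(y_i)$ are independent of each other and of the event, with means at least $f_Q(y_i)/2$. Since $(1-s/n)^{n-s}\ge e^{-s}$,
$$I(Q)\ge\frac1{4e}\,(4en)^{-s}\,n^{-2(k+s)}\,\big(\tfrac12n^{-L}\big)^kf_Q^r(\mathcal A)\ge n^{-6t}f_Q^r(\mathcal A).$$

In both cases the lemma follows by averaging over $Q$. ∎

**Lemma S5.** *There is a universal constant $\kappa_3\ge1$ such that, with $\varepsilon_t^2=\kappa_3t\lambda/(bn)$,*
$$\sum_{x\in\mathcal X}\ \prod_{i>s}f_\circ(x_i)\ \Pi\big(h(f,f_\circ)\ge\varepsilon_t\mid x\big)\le3n^{-5t}.$$

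*Proof.* Take $K=\lceil28t/L\rceil$ for the calibrated version and $K=\lceil14t\log n\rceil$ for the plain version. Since $t\ge L$, in both cases $KL\log n\le29t\lambda$.

Let $\mathcal B=\{\sum_{a>K}p_a>1/n\}$. Outside $\mathcal B$ we have $f\in\mathcal S_K$. The variable $-\log\sum_{a>K}p_a$ is a sum of $K$ independent exponential variables of rate $c$, so
$$\mathbb P(\mathcal B)\le\frac{(c\log n)^K}{K!}\le n^{-14t}.$$
For the calibrated version, the last step uses $c\log n\le n^{-L/2}$. For the plain version, it uses $(e\log n/K)^K\le e^{-K}$.

Put $\kappa_3=\max\{1,29\kappa_1,14/\kappa_2\}$. Lemma S2, applied to the last $m=n-r$ observations, gives a test $\phi$ with both errors at most $n^{-14t}$. Multiply each term of the sum by $\phi+(1-\phi)$. The terms with $\phi$ contribute at most $f_\circ^m(\phi)\le n^{-14t}$.

By Bayes' formula and Lemma S4, the terms with $1-\phi$ contribute at most
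$$\frac{n^{6t}}{W(\mathcal A)}\int_{h(f,f_\circ)\ge\varepsilon_t}f^r(\mathcal A)\,f^m(1-\phi)\,\Pi(df)\le\frac{n^{6t}}{W(\mathcal A)}\,\mathbb E\big[f^r(\mathcal A)\,(n^{-14t}+\mathbf 1_{\mathcal B})\big].$$
The event $\mathcal B$ depends only on $\mathbf p$. By Lemma S3, the last expectation is at most $2n^{-11t}W(\mathcal A)$. The factor $W(\mathcal A)$ cancels, and the contribution is at most $2n^{-5t}$. ∎

### S2.4 Completion of the proof

Fix $k$ and $f_*\in\mathcal F_k$. Put $\eta=h^2(p_*,f_*)$ and $t_0=3000(kL+n\eta)/b$. We claim that, for every $t\ge t_0$,
$$\mathbb E_{p_*}Y_t\le2e^{-bt/320},\qquad\text{where }Y_t=\Pi\big(h(f,p_*)\ge2\varepsilon_t\mid G^{(1:n)}\big).\tag{S5}$$
Integrating this bound over $t$ gives
$$\mathcal R_n(p_*)\le\frac{4\kappa_3\lambda}{bn}\Big(t_0+\frac{640}b\Big),$$
which proves the theorem.

If $t>n/2$, then $4\varepsilon_t^2>2$ and $Y_t=0$. We may therefore assume $t_0\le t\le n/2$, which also ensures $n\ge44$.

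**Part 1. Reduction to a contaminated mixture.** Let $O=\{G:p_*(G)>4f_*(G)\}$ and $\zeta=p_*(O)$. On $O$ we have $(\sqrt{p_*}-\sqrt{f_*})^2\ge p_*/4$, so $\zeta\le4\eta$. Outside $O$ we have $(p_*-f_*)^2/f_*\le9(\sqrt{p_*}-\sqrt{f_*})^2$. Hence
$$\sum_{O^c}\frac{p_*^2}{f_*}=\sum_{O^c}\frac{(p_*-f_*)^2}{f_*}+1-2\zeta+f_*(O)\le1+9\eta .$$
Define $\tilde p=(f_*+p_*\mathbf 1_O)/(1+\zeta)$. Then $\sum p_*^2/\tilde p\le(1+\zeta)(1+9\eta+\zeta)\le e^{17\eta}$. Since $0\le Y_t\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{p_*}Y_t\le e^{9n\eta}\,(\mathbb E_{\tilde p}Y_t)^{1/2}.\tag{S6}$$
We can write $\tilde p=w_0\psi_0+\sum_{j=1}^kw_j\psi_{\theta_j}$, where $\psi_0$ is a pmf and $w_0\le4\eta\le t/(20n)$. In the rest of the proof, the data and their labels are drawn from this mixture.

**Part 2. A typical event.** Let $J\subseteq\{1,\dots,k\}$ be the set of components that are not missed, and let $w(J)$ be their total weight. Let $S$ be the set of indices whose labels are not in $J$. Define
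$$\Omega_t=\{1-w(J)\le t/(10n),\ |S|\le t/2\}.$$
By Lemma S1 with $u=t/(20n)$, the first condition fails with probability at most $e^{2kL-bt/40}\le e^{-bt/80}$.

For a fixed set of labels of weight at most $t/(10n)$, the number of observations carrying these labels is binomial with mean at most $t/10$. It exceeds $t/2$ with probability at most $e^{(e-1)t/10-t/2}\le e^{-t/4}$. A union bound over the $2^k$ possible sets $J$ yields
$$\mathbb P(\Omega_t^c)\le2e^{-bt/80}.$$

On $\Omega_t$ the set $J$ is nonempty. Put $f_J=\sum_{j\in J}w_j\psi_{\theta_j}/w(J)$. Then
$$h(f_J,p_*)\le h(f_J,\tilde p)+h(\tilde p,f_*)+h(f_*,p_*)\le\sqrt{t/(5n)}+\sqrt{8\eta}+\sqrt\eta\le\sqrt{t/n}\le\varepsilon_t .$$
Thus $Y_t\le\Pi(h(f,f_J)\ge\varepsilon_t\mid G^{(1:n)})$ on $\Omega_t$.

**Part 3. Summing over configurations.** On $\Omega_t$, record $J$, $S$ and, for each $j\in J$, the indices of the first tuple with label $j$ that lies in $E(\theta_j)$. These tuples are disjoint from each other and from $S$. We have $kL\le t/2$, so $|S|+|J|L\le t$. The number of possible records is at most $2^kn^{kL}(n+1)^{t/2}\le n^{2t}$.

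Fix a record. The probability that it occurs and that the data equal $x$ is at most
$$\prod_{i\in S}\tilde p(x_i)\prod_{i\notin S}f_J(x_i),$$
and is zero unless the recorded tuples of $x$ lie in the corresponding sets $E(\theta_j)$.

The posterior is invariant under permutations of the data. For each value of $y=(x_i)_{i\in S}$ we can therefore apply Lemma S5 with $f_\circ=f_J$. The weights $\prod_{i\in S}\tilde p(x_i)$ sum to one over $y$, so the record contributes at most $3n^{-5t}$ to $\mathbb E_{\tilde p}[Y_t\mathbf 1_{\Omega_t}]$. It follows that
$$\mathbb E_{\tilde p}Y_t\le2e^{-bt/80}+3n^{-3t}\le3e^{-bt/80}.$$
Since $9n\eta\le bt/320$, inequality (S6) now gives (S5). ∎

## S3. Proof of Theorem 3.2

We place a light component next to each of $k'=\lfloor k/2\rfloor$ well separated heavy components. Its mode differs from the heavy mode in $s$ unknown pairs. Put
$$\alpha=\min\{\alpha_0,1/4\},\qquad v=\frac n{k\log M}\ge1,\qquad s=1+\Big\lfloor\frac{\log v}{4\log(1/\alpha)}\Big\rfloor .$$
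Then $\alpha^{-2s}\le\alpha^{-2}\sqrt v$ and $s\le\sqrt v$. For large $M$ we also have $s\le\sqrt M$, because $v\le e^{\sqrt M}$.

**Part 1. Construction.** Split the node pairs into sets of sizes $M_1=\lfloor M/2\rfloor$ and $M_2=\lceil M/2\rceil$, and write a graph as $(x,z)$ accordingly.

By the Gilbert–Varshamov bound, $\{0,1\}^{M_1}$ contains at least $e^{M_1/8}$ words at mutual distance at least $M_1/4$. For large $M$ this exceeds $k'\le e^{\sqrt M}$. Let $\tau_1,\dots,\tau_{k'}$ be CER pmfs on $\{0,1\}^{M_1}$ with $k'$ of these words as modes and flip probability $\alpha$. Let $\bar\tau$ be their average, and put $\rho_j=\tau_j/(k'\bar\tau)$, so that $\sum_j\rho_j=1$. By Markov's inequality, for large $M$,
$$\tau_j(\rho_j<0.9)=\tau_j\Big(\sum_{i\ne j}\frac{\tau_i}{\tau_j}>\frac19\Big)\le3\sum_{i\ne j}\sum_x\sqrt{\tau_i(x)\tau_j(x)}\le3k'\Big(\frac{\sqrt3}2\Big)^{M_1/4}\le\frac12 .$$
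The sets $\{\rho_j\ge0.9\}$ are disjoint, and each has $\bar\tau$-probability at least $1/(2k')$.

For a set $S$ of $s$ of the remaining pairs, let $\sigma_S$ be the CER pmf on $\{0,1\}^{M_2}$ with mode $\mathbf 1_S$ and flip probability $\alpha$. Let $\sigma$ be the one with mode zero, and put $\ell_S=\sigma_S/\sigma$. Independence of the coordinates gives
$$0\le\ell_S\le\alpha^{-s},\qquad\mathbb E_\sigma[\ell_S\ell_{S'}]=\beta^{|S\cap S'|},\qquad\beta=\frac{(1-\alpha)^2}\alpha+\frac{\alpha^2}{1-\alpha}\ge2 .$$
Define $w>0$ by $w^2\beta^s=\alpha^2s/(100v)$. The bounds on $s$ imply $w\alpha^{-s}\le1$.

For $\mathbf S=(S_1,\dots,S_{k'})$, set
$$f_{\mathbf S}(x,z)=\frac1{k'}\sum_j\tau_j(x)\big\{(1-w)\sigma(z)+w\sigma_{S_j}(z)\big\}=f_0(x,z)\Big\{1+w\sum_j\rho_j(x)\big(\ell_{S_j}(z)-1\big)\Big\},$$
where $f_0(x,z)=\bar\tau(x)\sigma(z)$. Then $f_{\mathbf S}\in\mathcal F_k$ and $f_{\mathbf S}\le2f_0$.

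**Part 2. Distances.** Jensen's inequality gives
$$\mathrm{KL}(f_{\mathbf S};f_0)\le\chi^2(f_{\mathbf S};f_0)\le w^2\beta^s .$$

Suppose that $\mathbf S$ and $\mathbf S'$ differ in at least $k'/2$ positions. Put $\Delta_j=\ell_{S_j}-\ell_{S'_j}$, and let $\|\cdot\|$ be the norm of $L^2(\sigma)$. We have $\|\Delta_j\|^2\le2\beta^s$ for all $j$, and $\|\Delta_j\|^2\ge\beta^s$ if $S_j\ne S'_j$. If $S_j\ne S_j'$ and $\rho_j(x)\ge0.9$, then
$$\Big\|\sum_i\rho_i(x)\Delta_i\Big\|^2\ge(0.9-0.1\sqrt2)^2\beta^s\ge\beta^s/2 .$$
The points $x$ for which such a $j$ exists have $\bar\tau$-probability at least $1/4$. Hence
$$h^2(f_{\mathbf S},f_{\mathbf S'})\ge\sum_{x,z}\frac{(f_{\mathbf S}-f_{\mathbf S'})^2}{8f_0}=\frac{w^2}8\sum_x\bar\tau(x)\Big\|\sum_i\rho_i(x)\Delta_i\Big\|^2\ge\frac{w^2\beta^s}{64}.$$

**Part 3. Fano's inequality.** For large $M$, the number of choices of each $S_j$ is
$$q=\binom{M_2}s\ge(\sqrt M/2)^s\ge M^{s/3}\ge16 .$$
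At most $2^{k'}q^{k'/2}$ vectors differ from a given $\mathbf S$ in fewer than $k'/2$ positions. Greedy selection therefore gives a family $\mathcal V$ of at least $q^{k'/4}$ vectors, any two of which differ in at least $k'/2$ positions. Since $k'\ge k/3$,
$$\log|\mathcal V|\ge\frac{ks\log M}{36},\qquad n\,\mathrm{KL}(f_{\mathbf S};f_0)\le\frac{ks\log M}{1600}.$$

By Fano's inequality, every estimator of $\mathbf S\in\mathcal V$ has maximal error probability at least
$$1-\frac{n\max_{\mathbf S}\mathrm{KL}(f_{\mathbf S};f_0)+\log2}{\log|\mathcal V|},$$
which is at least $1/2$ for large $M$. Apply this to the index of the $f_{\mathbf S}$ nearest to $\hat f$. We obtain
$$\sup_{p_*\in\mathcal F_k}\mathbb E_{p_*}h^2(\hat f,p_*)\ge\frac12\cdot\frac14\cdot\frac{w^2\beta^s}{64}=\frac{\alpha^2s}{51200\,v}.$$
Finally, $s$ is at least $\log(ev)$ times a positive constant depending only on $\alpha$. ∎

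## S4. Proof of Theorem 3.3

In this section $\theta=(C,\alpha)$ and $\psi_\theta=\mathrm{CER}(C,\alpha)$. Put $\delta=1/2-\alpha_*$ and $R=4\delta^{-2}\log M$, and define
$$\Theta_\circ=\big\{(C,\alpha):d_H(C,C_1)\le D+R,\ |\alpha-\alpha_*|\le\sqrt{R/M}\big\}.$$
We take $a_0\le1$. The assumptions then give $n\le M$, $M\to\infty$ and $D+R=o(M)$. All statements below are for large $n$.

We show that, with posterior probability tending to one, at most one cluster has its parameter in $\Theta_\circ$. We then show that a mixture with this property is far from $p_*$.

**Part 1. The base measure of $\Theta_\circ$.** Choose $\xi>0$, depending only on $\alpha_*$, such that Hamming balls of radius $\xi M$ contain at most $e^{\alpha_*M/4}$ graphs. We have $D+R\le\xi M$, and $\alpha\ge\alpha_*/2$ on $\Theta_\circ$.

In case (a), given such an $\alpha$, every mode has probability at most $(1-\alpha_*/2)^M\le e^{-\alpha_*M/2}$.

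In case (b), the average over $C_1$ of $P_0\{d_H(C,C_1)\le\xi M\}$ is at most $e^{M/8}2^{-M}\le e^{-M/2}$. Let the exceptional set consist of the graphs $C_1$ for which this probability exceeds $e^{-M/4}$. By Markov's inequality it has the stated size.

In both cases,
$$P_0(\Theta_\circ)\le e^{-\alpha_*M/4}.\tag{S7}$$

**Part 2. The likelihood on $\Theta_\circ$.** By Hoeffding's inequality, with probability at least $1-2nM^{-2}$,
$$|d_H(G_i,C_1)-\alpha_*M|\le\sqrt{M\log M}+D\qquad\text{for all }i\le n .$$
Fix data with this property. The rest of the argument is conditional on the data, so it allows $P_0$ to depend on them in case (a).

Let $(C,\alpha)\in\Theta_\circ$. Replacing $C$ by $C_1$ changes $\log\psi_{C,\alpha}(G_i)$ by at most $(D+R)\log(2/\alpha_*)$. Moreover,
$$\partial_\alpha\log\psi_{C_1,\alpha}(G_i)=\frac{d_H(G_i,C_1)-\alpha M}{\alpha(1-\alpha)},$$
so replacing $\alpha$ by $\alpha_*$ causes a further change of at most
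$$\frac4{\alpha_*}\sqrt{\frac RM}\,\big(\sqrt{M\log M}+D+\sqrt{RM}\big)\le\frac4{\alpha_*}(2R+D).$$
Thus, for a constant $A\ge1$ depending only on $\alpha_*$,
$$\big|\log\psi_\theta(G_i)-\log\psi_{C_1,\alpha_*}(G_i)\big|\le A(D+\log M)\qquad\text{for all }\theta\in\Theta_\circ,\ i\le n.\tag{S8}$$
We set $a_0=\alpha_*/(16A)$.

**Part 3. At most one cluster lies in $\Theta_\circ$.** Use the Chinese restaurant representation, in which each cluster receives an independent parameter from $P_0$. Let $I$ be the set of observations whose cluster parameter lies in $\Theta_\circ$. Condition on $I$, and on the clusters and parameters of the other observations. Suppose that $m=|I|\ge1$.

The posterior probability of a partition $B_1,\dots,B_K$ of $I$ is then proportional to
$$c^K\prod_{j=1}^K(|B_j|-1)!\int_{\Theta_\circ}\prod_{i\in B_j}\psi_\theta(G_i)\,P_0(d\theta).$$
By (S8), the product of the integrals is within a factor $e^{Aa_0M}$ of $P_0(\Theta_\circ)^K\prod_{i\in I}\psi_{C_1,\alpha_*}(G_i)$.

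The numbers $\prod_j(|B_j|-1)!$ sum to $m!$ over all partitions, and the one-block partition contributes $(m-1)!$. Also $cP_0(\Theta_\circ)\le1$ by (S7). The conditional probability that $K\ge2$ is therefore at most
$$m\,c\,P_0(\Theta_\circ)\,e^{2Aa_0M}\le M^2e^{-\alpha_*M/8}\longrightarrow0 .$$

**Part 4. One such cluster is not enough.** Write $\operatorname{aff}(p,q)=\sum\sqrt{pq}=1-h^2(p,q)/2$. With $\mathrm{TV}=\|p-q\|_1/2$, we have $\operatorname{aff}(p,q)\le1-\mathrm{TV}^2/2$.

Compare $\psi_{C,\alpha}$ with $\psi_{C_j,\alpha_*}$ on a single node pair. The total variation distance is $|\alpha-\alpha_*|$ if the modes agree there. Otherwise it is $1-\alpha-\alpha_*\ge\max\{\delta,|\alpha-\alpha_*|\}$. Affinities multiply over independent coordinates, so
$$\operatorname{aff}(\psi_{C,\alpha},\psi_{C_j,\alpha_*})\le\exp\Big(-\tfrac12\max\big\{M(\alpha-\alpha_*)^2,\ \delta^2d_H(C,C_j)\big\}\Big).$$
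For $\theta\notin\Theta_\circ$ this is at most $M^{-2}$ for $j=1,2$. Hence $\operatorname{aff}(\psi_\theta,p_*)\le2M^{-2}$ for such $\theta$.

Next take two pairs on which $C_1$ and $C_2$ differ. Their edge indicators have covariance $\pm\delta^2$ under $p_*$, and covariance zero under every $\psi_\theta$. Covariances of indicators under two laws differ by at most $3\,\mathrm{TV}$. Therefore
$$\operatorname{aff}(\psi_\theta,p_*)\le1-\delta^4/18\qquad\text{for every }\theta .$$

Given the clusters and their parameters $\theta_j$, conjugacy of the DP gives $f=\sum_jp_j\psi_{\theta_j}+p_0g$, where $g$ is a random pmf and $p_0\sim\mathrm{Beta}(c,n)$. Since $c=o(n)$, $p_0$ tends to zero in probability. If at most one $\theta_j$ lies in $\Theta_\circ$, subadditivity of the square root yields
$$\operatorname{aff}(f,p_*)\le1-\delta^4/18+2nM^{-2}+\sqrt{p_0}.$$
Together with Part 3, this shows that $h^2(f,p_*)\ge\delta^4/10$ with posterior probability tending to one. The theorem follows with $\varepsilon_0=\delta^2/4$. ∎
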